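# Operator Mapping with Bounded Links: Matching $2^{\Theta(\sqrt{\log n})}$ Approximation and Hardness Bounds for Applications of Moderate Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the constructive operator-mapping problem of Benoit, Casanova, Rehn-Sonigo and Robert on homogeneous platforms. One buys as few processors as possible to run a stream application at a target throughput, subject to limits on compute speed, on network cards, and on the link between each pair of processors. We treat applications in which each data object is sent to a single processor. Such an application is a weighted graph with $n$ vertices and treewidth $\tau$.

Our first contribution is a lower bound caused by the links. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$, no polynomial algorithm approximates the cost within $2^{c\sqrt{\log n}}$, for some $c>0$, even if it may overload every processor, card and link by the same factor. This holds for graphs with $\tau\le 2^{\sqrt{\log n}}$, and also for left-deep trees of identical operators with shared objects. Our second contribution is a polynomial algorithm that buys at most the optimal number of processors and has overload $\tau^7 2^{O(\sqrt{\log n})}$. Under the same assumption, the approximation threshold for treewidth at most $2^{\sqrt{\log n}}$ is therefore $2^{\Theta(\sqrt{\log n})}$. For constant treewidth we obtain constant overload.

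**Keywords:** in-network stream processing, operator mapping, graph partitioning, approximation algorithms, hardness of approximation, treewidth.

## 1 Introduction

A stream application repeatedly applies a fixed collection of operators to data objects that keep changing. Typical examples are sensor networks and continuous database queries. When one machine cannot sustain the required rate, the operators must be spread over several machines, and intermediate results then consume network bandwidth [21, 19].

Benoit, Casanova, Rehn-Sonigo and Robert [6] proposed a constructive version of this placement problem, in which one buys the cheapest platform that achieves a given throughput. Their model limits the speed of each processor, the bandwidth of its network card, and the bandwidth of the link between any two processors. They proved NP-completeness for left-deep trees of identical operators, gave an integer program, and compared heuristics by simulation. They later extended the study to applications that share sub-expressions [7]. These works leave open what a polynomial algorithm can guarantee.

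Without the link constraints, the problem is close to balanced graph partitioning. For $k$ parts, $O(\sqrt{\log n\log k})$-approximations are known both for the total cut [17] and for the largest boundary of a part [4], provided that parts may be a constant factor too large. The second objective corresponds to the network cards. Some slack is necessary, since perfect balance rules out every finite ratio for the total cut unless $\mathrm P=\mathrm{NP}$ [1]. Guarantees are also known for mapping shallow trees and cliques onto general networks [5], and for series-parallel stream graphs under a different cost model [13].

The links correspond to a third objective, the largest cut between two parts. This objective appears in the process-mapping literature [18], but we know of no earlier result on its approximability. We show that it behaves very differently from the other two. It is hard to approximate far beyond every polylogarithmic factor, even with large slack in all the constraints. We then show that the unusual ratio in our lower bound is the true one on a class of graphs that contains the hard instances.

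Our main contributions, all for identical processors, are the following:

- We prove that cost and throughput cannot both be approximated within $2^{c\sqrt{\log n}}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$. The bound applies to the simplest instance of [6] once its operators have outputs of unit size.
- For applications of treewidth $\tau$ in which each object goes to one processor, we give a polynomial algorithm with at most the optimal cost and overload $\tau^7 2^{O(\sqrt{\log n})}$. This matches the lower bound on the class $\tau\le2^{\sqrt{\log n}}$.
- For the same applications we obtain overload $O(\tau)$ in time $n^{O(\tau^2)}$. This gives a constant guarantee for operator trees without shared objects.

Section 2 presents the models. Section 3 defines the problem and states the main theorem. Section 4 proves the lower bounds. Section 5 reformulates the problem as a directed cut problem with nested budgets, and Section 6 derives the algorithms. Section 7 concludes with the cases that remain open. Logarithms are in base 2.

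## 2 Models

### 2.1 Application model

An application is an undirected graph $G=(V,E)$ with $n$ vertices and treewidth at most $\tau$, where $\tau\ge1$. For each result, vertex $v$ performs $w_v$ operations and edge $e$ carries $\delta_e$ units of data. In addition, vertex $v$ downloads basic objects at total rate $rate_v$. We write $w(S)$ and $rate(S)$ for sums over a set $S$, and $\delta(S,S')$ for the total weight of the edges between disjoint sets $S$ and $S'$.

In [6] the application is a binary tree of operators whose leaves are basic objects, and several leaves may name the same object. A processor downloads once each object that its operators need, from a server of bounded bandwidth. Suppose that each object is alone on one server, which can deliver it to any processor. Call the object *exclusive* if only one operator needs it, or if the card of its server can sustain only one download. The NP-completeness proof of [6] uses objects of the second kind.

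Operators that share an exclusive object must run on the same processor. When all objects are exclusive, we merge these operators and obtain a graph as above, and the server constraints hold automatically. If no object is shared, this graph is the tree itself. Graphs also arise when several queries reuse a sub-expression that is computed once and streamed to each consumer.

### 2.2 Platform model

We use the homogeneous platform of [6]. All processors have the same price, the same speed $s$, and a network card of bandwidth $Bp$. Any two processors are joined by a link of bandwidth $bp$, shared by both directions. Data between two processors travels on their link and is not forwarded through a third.

### 2.3 Mapping model and constraints

A mapping on $k$ processors is a partition $V_1,\dots,V_k$ of $V$, where parts may be empty. It is *valid* for throughput $\rho$ if, for all $u\neq u'$,

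$$\rho\, w(V_u)\le s, \tag{1}$$

$$rate(V_u)+\rho\,\delta(V_u,V\setminus V_u)\le Bp, \tag{2}$$

$$\rho\,\delta(V_u,V_{u'})\le bp. \tag{3}$$

The mapping has *overload* at most $\alpha$ if (1)–(3) hold with their right-hand sides multiplied by $\alpha$. Server constraints are never relaxed. For $\alpha\ge1$, a mapping that is valid for throughput $\rho/\alpha$ has overload at most $\alpha$. The converse holds if the downloads are slowed by the same factor.

Unless stated otherwise, we choose units so that $\rho=s=bp=1$, and we write $B>0$ for the card bandwidth.

## 3 Problem Definitions

**Definition 1.** The problem MAP is to find a valid mapping on the least number OPT of processors. An *$(\alpha,\beta)$-approximation* is an algorithm that, whenever a valid mapping exists, returns a mapping of overload at most $\alpha$ on at most $\beta\cdot\mathrm{OPT}$ processors.

Our main result combines Theorems 2 and 4 below.

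**Theorem 1.** *There are constants $C>c>0$ such that, on applications of treewidth at most $2^{\sqrt{\log n}}$:*

1. *MAP has a polynomial $(2^{C\sqrt{\log n}},1)$-approximation;*
2. *MAP has no polynomial $(2^{c\sqrt{\log n}},2^{c\sqrt{\log n}})$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$.*

Both proofs work with a prescribed number $k$ of processors. They therefore also apply to minimizing the overload on an existing homogeneous platform. For that purpose, the algorithm is run with the demands scaled by successive powers of two, which loses a further factor 2.

## 4 Complexity

**Theorem 2.** *There are constants $c,c'>0$ such that the following statements hold, even when all $\delta_e=1$, all $rate_v=0$, and the cards are unconstrained.*

*(a) Unless $\mathrm P=\mathrm{NP}$, MAP has no polynomial $(\alpha,\beta)$-approximation with constant $\alpha$ and $\beta$.*

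*(b) Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$, it has none with $\alpha=\beta=2^{c\sqrt{\log n}}$, even for treewidth at most $2^{\sqrt{\log n}}$.*

*(c) Under the Exponential Time Hypothesis [16], it has none with $\alpha=\beta=2^{c\sqrt{\log n}}$, even for treewidth at most $(\log n)^{c'}$.*

The idea is the following. If two vertices lie on different processors, most of their common neighbors must avoid both processors, or else one link is overloaded. Separating two vertices thus forces many separations of three vertices, which is a hard problem, and this step can be iterated. Each round multiplies the gap by a constant and the size by a polynomial in the final gap. The same accounting gives the $2^{\Omega(\sqrt{\log n})}$ bound of Chuzhoy, Kim and Nimavat for disjoint paths [11].

*Proof.* We reduce from 3-Terminal Cut. An instance $\mathfrak I_1$ consists of a multigraph $H$ with three terminals and an integer $1\le R\le m$, where $m=|V(H)|+|E(H)|$. By [12] and the PCP theorem [3], there is a constant $\varepsilon\in(0,1]$ such that 3SAT reduces in polynomial time to distinguishing two cases:

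- *Yes:* some partition of $V(H)$ into three parts, with one terminal each, cuts at most $R$ edges.
- *No:* every edge set that separates the terminals pairwise has at least $(1+\varepsilon)R$ edges.

Fix integers $\alpha,\beta\ge1$. Let $\theta=1+\varepsilon/2$ and $N=\lceil4\alpha/\varepsilon\rceil$. Let $h$ be the least integer with

$$\theta^h>1080\,\alpha^3\beta^2. \tag{4}$$

**Construction.** We define gadgets $\Gamma_i$, each with two *poles* $x$ and $y$. The gadget $\Gamma_0$ has one further vertex, called a *hub*, adjacent to both poles. To build $\Gamma_{i+1}$, we do the following for $j=1,\dots,N$:

- add a hub $z_j$ and the edges $xz_j$ and $z_jy$;
- add a copy $H_j$ of $H$ whose terminals are $x$, $y$ and $z_j$;
- replace each edge of $H_j$ by a new copy of $\Gamma_i$ whose poles are the ends of that edge.

A *star* has one center and $4\alpha$ tips. Each tip is joined to the center by a copy of $\Gamma_h$ that has these two vertices as poles. Centers and tips are called *anchors*. Put

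$$M=24\alpha(NR)^h,\qquad p=4M+1,\qquad k=p(4\alpha+2).$$

The instance $\mathfrak I_2$ consists of $p$ stars, indexed by $\mathbb Z_p$, with their centers joined in a path. All edges have weight 1. Anchors have work $1/2$, and the other vertices have work 0.

**Suppose first that $\mathfrak I_1$ is a Yes instance.** We build a valid mapping on $k$ processors.

We begin by dividing one star into clusters. Each anchor starts its own cluster, and we *open* the $4\alpha$ gadgets. Opening a gadget, whose poles lie in different clusters, means the following. Each hub $z_j$ starts a new cluster, whose *parents* are the clusters of the two poles. Unless the gadget is $\Gamma_0$, the vertices of $H_j$ are distributed among the clusters of $x$, $y$ and $z_j$ according to the solution of $\mathfrak I_1$. A sub-gadget with both poles in one cluster goes entirely into that cluster. The other sub-gadgets, at most $NR$ in all, are opened in turn.

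The edges between clusters are exactly the two edges that join each hub of an opened gadget to its poles. Their number is at most

$$4\alpha\Big(2N\sum_{i<h}(NR)^i+2(NR)^h\Big)\le M .$$

Next we label the clusters with elements of $\mathbb Z_p$, using the classical difference method for decomposing complete graphs [20]. The cluster of the center gets 0 and those of the tips get 1. The other clusters are labeled in order of creation. If the parents have labels $a\ne b$, we choose a label $l$ such that the four values $\pm(l-a),\pm(l-b)$ are nonzero, distinct, and different from all such values used before.

At most $2(M-2)$ values were used before, and they form a set closed under negation. Each parent therefore excludes at most $2(M-2)+1$ labels. Since $p$ is odd, the only other excluded label is the solution of $2l=a+b$. Hence a label is available. The labels $a,b,l$ are pairwise distinct, so later clusters also have parents with distinct labels.

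In star $j$, place the cluster labeled $l$ on processor $l+j\in\mathbb Z_p$. A link $\{u,u'\}$ determines $\pm(u-u')$. This determines at most one cut edge of the star, and then the index $j$. Ignoring the path through the centers, each link thus carries at most one edge.

Finally, move the cluster of each anchor to a new processor of its own, for a total of $k$ processors. All star edges between clusters were already cut, and two of them that share a link after the move shared one before. The edges of the path use links that no other edge uses. Each processor holds at most one anchor, so the mapping is valid.

**Suppose now that $\mathfrak I_1$ is a No instance.** Consider a mapping of overload at most $\alpha$ on $k'$ processors. We use only two of its properties: each link carries at most $\alpha$ edges, and each processor holds at most $2\alpha$ anchors.

We claim that if the poles of a copy of $\Gamma_i$ lie on different processors, then at least $(\theta NR)^i$ of its edges are cut. This is clear for $i=0$. In $\Gamma_{i+1}$, each hub placed with $x$ or with $y$ puts one edge on the link between their processors. So for at least $N-\alpha$ indices $j$, the vertices $x,y,z_j$ lie on three different processors. For each such $j$, at least $(1+\varepsilon)R$ sub-gadgets of $H_j$ have their poles on different processors. The sub-gadgets are edge-disjoint, and

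$$(N-\alpha)(1+\varepsilon)\ge N(1-\varepsilon/4)(1+\varepsilon)\ge\theta N.$$

The claim follows by induction.

In each star, at least $2\alpha$ tips are not on the processor of the center. The number of cut edges is therefore at least

$$2\alpha p(\theta NR)^h=\theta^hpM/12\ge\theta^hp^2/60 .$$

The links can carry at most $\alpha k'^2/2$ edges in total. Since $k\le6\alpha p$, inequality (4) gives $(k'/k)^2\ge\theta^h/(1080\alpha^3)>\beta^2$. An $(\alpha,\beta)$-approximation thus distinguishes the two cases.

**Size and treewidth.** We have $\log\alpha\le h=O(\log(2\alpha\beta))$ and $\alpha^h\le n\le(\alpha m)^{O(h)}$, and $\mathfrak I_2$ is built in time polynomial in its size. The graph is obtained from a tree by repeatedly replacing edges with gadgets. It has a tree decomposition whose bags are the edges of that tree, the pairs of poles, and the vertex sets of the copies of $H$ and of $\Gamma_0$. Its treewidth is therefore less than $m$.

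For (a), $h$ is a constant and the reduction is polynomial.

For (b), take $\alpha=\beta=m$. Then $(\log m)^2\le\log n=O((\log m)^2)$. Hence $m\le2^{\sqrt{\log n}}$ and $\alpha=2^{\Omega(\sqrt{\log n})}$, and the reduction takes time $m^{O(\log m)}$.

For (c), start from a formula with $n_0$ variables, so that $m=n_0^{O(1)}$, and take $\alpha=\beta=2^{\lceil n_0^{1/4}\rceil}$. Then $\log n=\Theta((\log\alpha)^2)=\Theta(\sqrt{n_0})$ and $m=(\log n)^{O(1)}$. A polynomial approximation would decide 3SAT in time $2^{O(\sqrt{n_0})}$. ∎

**Corollary 1.** *Statements (a) and (b), without the treewidth clause, hold in the model of [6] for left-deep trees of $n$ operators. All operators may have the same work and output size, all objects the same rate, and all servers the same bandwidth.*

*Proof.* The graph of $\mathfrak I_2$ is connected. Double its edges and list the $L=2|E|+1$ vertices along an Euler circuit. For each anchor, insert $L$ further consecutive copies next to one of its occurrences. Build a left-deep tree with one operator per entry, in this order. An entry $v$ gives an operator of work 1 and output size 1, whose leaf is an object $o_v$ of rate 1. Each object is alone on a server whose card and links have bandwidth 1. Set $\rho=1$, $s=2L$ and $bp=2$, and take $Bp$ so large that (2) always holds.

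All objects are exclusive, so mappings of the tree correspond to partitions of $V$. The load of a link is twice the number of edges of $G$ that it carries. In the Yes case, the mapping built above puts at most one anchor, and hence at most $2L$ operators, on each processor. It is therefore valid. In the No case, overload $\alpha$ again allows at most $2\alpha$ anchors per processor and $\alpha$ edges per link. The number of operators is polynomial in $|V|$, which changes only the constant $c$. ∎

## 5 Cut Formulation

From now on $k\le n$ is given, and we assume that a valid mapping on $k$ processors exists. Put

$$a_v=w_v+rate_v/B,\qquad D=\min(B,k).$$

In a valid mapping, each processor satisfies $a(V_u)\le2$ and $\delta(V_u,V\setminus V_u)\le D$. Hence $a(V)\le2k$, and the total weight of the cut edges is at most $kD/2$.

We call the connected components of the graphs $G[V_u]$ the *pieces* of the mapping. Adjacent pieces lie on different processors. So the edges between two pieces weigh at most 1, and the edges leaving a piece weigh at most $D$.

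Our algorithms first compute a partition with similar properties and any number of parts.

**Definition 2.** For $A,d\ge1$, an *$(A,d)$-clustering* is an ordered partition of $V$ into clusters such that:

- each cluster is adjacent to at most $d$ earlier clusters;
- $a(C)\le A$, $\delta(C,C')\le A$ and $\delta(C,V\setminus C)\le AD$ for all clusters $C\neq C'$;
- the edges between clusters weigh at most $AkD$ in total.

### 5.1 From processors to levels

Let $h=\lceil\sqrt{\log n}\rceil+1$. We show that it is enough to choose, for each vertex, one of $h$ levels instead of one of $k$ processors.

Compute a tree decomposition of width $\tau'=O(\tau\log n)$ in polynomial time [9], and let $q=2^h(\tau'+1)$. Every $U\subseteq V$ has a subset $X$ of size at most $q$ such that each component of $G[U\setminus X]$ has at most $|U|/2^h$ vertices. To find it, restrict the decomposition to $U$ and root it. While more than $|U|/2^h$ vertices remain, take a lowest bag whose subtree contains more than $|U|/2^h$ remaining vertices. Add the remaining vertices of that bag to $X$, and discard all vertices of its subtree. There are fewer than $2^h$ rounds.

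Applying this recursively gives a rooted tree $\mathcal T$. Each node $\nu$ has a region $U_\nu$ and a separator $X_\nu\subseteq U_\nu$. The root has region $V$ and depth 1. The regions of the children of $\nu$ are the components of $G[U_\nu\setminus X_\nu]$. Since $2^{h^2}>n$, the depth of $\mathcal T$ is at most $h$.

The separators partition $V$. If $v\in X_\nu$, we call $\nu$ the *node of $v$* and write $\mathrm{dep}(v)$ for its depth. The nodes of two adjacent vertices lie on a common path from the root. Let $E_\nu$ be the set of edges with at least one end in $U_\nu$.

A *level function* assigns to each vertex an integer $1\le\ell(v)\le\mathrm{dep}(v)$. For a node $\nu$ of depth $i$, define the cluster $C_\nu=\{v\in U_\nu:\ell(v)=i\}$ and the load

$$L_\nu(\ell)=\sum_{\substack{v\in U_\nu\\ \ell(v)\le i}}a_v+\sum_{\substack{uv\in E_\nu\\ \ell(u)\ne\ell(v)}}\delta_{uv}\Big(\mathbb I[\max(\ell(u),\ell(v))\le i]+\frac{\mathbb I[\min(\ell(u),\ell(v))\le i]}{D}+\frac1{kD}\Big).$$

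Here $\mathbb I[\cdot]$ is the indicator of a condition. The load has four contributions, one from the vertices and three from the edges.

**Lemma 1.** *(i) Some level function has $L_\nu(\ell)\le4(hq)^2$ for all $\nu$.*

*(ii) If $A\ge1$ and $L_\nu(\ell)\le A$ for all $\nu$, then the nonempty sets $C_\nu$, ordered by depth, form an $(A,h)$-clustering.*

*Proof.* (i) Take a valid mapping. The *top* of a piece is the deepest node whose region contains it. A piece is connected, so it meets the separator of its top. Each node is thus the top of at most $q$ pieces. Let $\ell(v)$ be the depth of the top of the piece containing $v$. This is a level function.

Fix $\nu$ of depth $i$, and let $v$ be a vertex of $U_\nu$ or an end of an edge of $E_\nu$. The node of $v$ is $\nu$, an ancestor of $\nu$, or a descendant of $\nu$. So if $\ell(v)\le i$, the top of its piece lies on the path from the root to $\nu$. There are at most $t=hq$ pieces with a top on this path.

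The first contribution counts only vertices of these pieces, so it is at most $2t$. The second counts only edges between two of them, so it is at most $t^2/2$. The third counts only edges leaving one of them, so it is at most $t$. The fourth is at most $1/2$. The sum is at most $4t^2$.

(ii) The sets $C_\nu$ partition $V$. If an edge joins $C_\mu$ to $C_\nu$, then $\mu$ and $\nu$ lie on a common path from the root. Hence each cluster has fewer than $h$ earlier neighbors, and an edge is cut exactly when its ends have different levels.

The first contribution to $L_\nu$ bounds $a(C_\nu)$. The second bounds $\delta(C_\mu,C_\nu)$ for every proper ancestor $\mu$ of $\nu$. The third bounds $\delta(C_\nu,V\setminus C_\nu)/D$. At the root, the fourth is the total cut divided by $kD$. ∎

### 5.2 From levels to cuts

We now express the loads as directed cuts. A level is represented by the Boolean function that reads the corresponding coordinate, as in the long code [8]. The useful fact is that every monotone function can be decoded to a level at no loss.

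**Constants –** We use the Boolean constants $\mathbf 0$ and $\mathbf 1$, and we write $[i]=\{1,\dots,i\}$.

**Variables –** For each vertex $v$ and each $J\subseteq[\mathrm{dep}(v)]$ there is a Boolean variable $f_v(J)$, except that $f_v(\emptyset)=\mathbf 0$ and $f_v([\mathrm{dep}(v)])=\mathbf 1$. For $J\subseteq[h]$, the notation $f_v(J)$ stands for $f_v(J\cap[\mathrm{dep}(v)])$.

A *term* $\langle x,y\rangle$ equals 1, and is called *active*, when $x=1$ and $y=0$. Otherwise it equals 0. Note that $x=\langle x,\mathbf 0\rangle$ and $|x-y|=\langle x,y\rangle+\langle y,x\rangle$.

**Constraints –** Each $f_v$ must be monotone, that is, no term $\langle f_v(J),f_v(J')\rangle$ with $J\subseteq J'$ may be active. For an edge $uv$ and $i\le h$, write $J^+=J\cup\{i+1,\dots,h\}$ and put

$$P^i_{uv}=\sum_{J\subseteq[i]}\big(\langle f_u(J),f_v(J^+)\rangle+\langle f_v(J),f_u(J^+)\rangle\big),$$

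$$Q^i_{uv}=\sum_{J\subseteq[i]}\big(|f_u(J)-f_v(J)|+|f_u(J^+)-f_v(J^+)|\big).$$

For each node $\nu$ of depth $i$, we want to keep small the quantity

$$\widehat L_\nu(f)=\sum_{v\in U_\nu}a_vf_v([i])+\sum_{uv\in E_\nu}\delta_{uv}\Big(P^i_{uv}+\frac{Q^i_{uv}}D+\frac{Q^h_{uv}}{kD}\Big).$$

**Lemma 2.** *(i) If $\ell$ is a level function, then $f_v(J)=\mathbb I[\ell(v)\in J]$ is monotone and $\widehat L_\nu(f)\le2^{h+1}L_\nu(\ell)$ for all $\nu$.*

*(ii) Suppose every $f_v$ is monotone, and let $\ell(v)$ be the largest coordinate on which $f_v$ depends. Then $\ell$ is a level function and $L_\nu(\ell)\le\widehat L_\nu(f)$ for all $\nu$.*

*Proof.* (i) We have $f_v([i])=\mathbb I[\ell(v)\le i]$, and both $P^i_{uv}$ and $Q^i_{uv}$ are at most $2^{h+1}$. The term $\langle f_u(J),f_v(J^+)\rangle$ is active only if $\ell(u)\in J$ and $\ell(v)\in[i]\setminus J$. So $P^i_{uv}=0$ unless the two levels are different and both at most $i$. Also $Q^i_{uv}=0$ if the two levels are equal or both exceed $i$.

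(ii) The function $f_v$ is not constant, so $1\le\ell(v)\le\mathrm{dep}(v)$. If $\ell(v)\le i$, then $f_v(J)=f_v(J^+)$ for all $J\subseteq[i]$, and in particular $f_v([i])=1$.

Let $uv$ be an edge with $\ell(u)\ne\ell(v)$, so that $f_u\ne f_v$. If both levels are at most $i$, then $f_u(J)\ne f_v(J)$ for some $J\subseteq[i]$, which gives $P^i_{uv}\ge1$.

Now assume only that $\ell(u)\le i$, and suppose that $Q^i_{uv}=0$. For all $J\subseteq[i]$ we then have

$$f_v(J)=f_u(J)=f_u(J^+)=f_v(J^+).$$

Every $J'\subseteq[h]$ lies between $J=J'\cap[i]$ and $J^+$. Monotonicity gives $f_u=f_v$, a contradiction. Hence $Q^i_{uv}\ge1$ whenever the smaller level is at most $i$. This includes the case $i=h$. ∎

The system we have built has the following general form.

**Definition 3.** A *nested cut program* of depth $h$ and width $\omega$ consists of:

- a rooted tree of depth at most $h$;
- Boolean variables, each owned by a node, such that each path from the root owns at most $\omega-2$ of them;
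- $m$ terms, each attached to a node, and involving only constants and variables owned by that node or its ancestors;
- for each node $\nu$, a nonnegative weighted sum $g_\nu$ of terms attached in the subtree of $\nu$.

The program is *feasible* if some assignment satisfies $g_\nu\le1$ for all $\nu$.

In our case the variables $f_v(J)$ are owned by the node of $v$. The terms that come from a vertex are attached to its node. The terms that come from an edge are attached to the deeper of the nodes of its ends. Then $\widehat L_\nu$ uses only terms attached in the subtree of $\nu$, and the width is $\omega=2+2^hhq$.

## 6 Approximation Algorithms

We first solve nested cut programs approximately. We then show how to place a clustering on $k$ processors, and finally assemble the algorithms.

### 6.1 Solving nested cut programs

**Theorem 3.** *Given a feasible nested cut program, one can find an assignment with $g_\nu\le2\cdot12^h\omega^5$ for all $\nu$. The running time is a polynomial in the input size multiplied by $(h+\log(m\omega))^{O(h)}$.*

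The factor $\omega^5$ is paid only once, and each level of the tree costs only a constant. We enforce each constraint with a Lagrange multiplier. The right multiplier depends on the values of the ancestors' variables, so we combine all candidate multipliers in one cut problem. Each candidate is arranged to contribute only within a window of costs.

Let $Z$ be a set of variables together with the two constants. A *network* on $Z$ is a sum of terms, with weights in $[0,\infty]$, over $Z$ and some auxiliary variables. Its value $F(x)$ at an assignment $x$ of $Z$ is the least total weight of active terms, over all assignments of the auxiliary variables. Reading $\langle u,v\rangle$ as an arc from $u$ to $v$, one computes $F(x)$ with a single minimum cut. Networks are added by keeping their auxiliary variables disjoint.

**Lemma 3.** *Let $F$ be a network on $Z$ with $|Z|\le\omega$, and let $T,M>0$. In polynomial time one can build a network $W$ on $Z$, with at most $2\omega$ more terms, such that for every $x$:*

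- *(W1) $W(x)\le\min(F(x),\omega M)$;*
- *(W2) $W(x)=0$ if $F(x)\le T$;*
- *(W3) $W(x)\ge\min(F(x)-\omega^2T,\,M)$.*

*Proof.* For each ordered pair $(u,v)$ in $Z$, test whether $F$ has an assignment of all its variables with $u=1$, $v=0$ and cost at most $T$. If so, select one and call it $y^{uv}$. Delete every term that is active in a selected assignment. The resulting network $F'$ satisfies $F-\omega^2T\le F'\le F$.

Suppose that $F(x)\le T$. Then $y^{uv}$ exists whenever $x_u=1$ and $x_v=0$. Define, coordinate by coordinate,

$$y=\bigvee_{u:\,x_u=1}\ \bigwedge_{v:\,x_v=0}y^{uv}.$$

Both index sets are nonempty because $Z$ contains the constants, and $y$ agrees with $x$ on $Z$. Let $\langle e,e'\rangle$ be active in $y$. For some $u$, we have $y^{uv}_e=1$ for every $v$. For that $u$, we have $y^{uv}_{e'}=0$ for some $v$. The term is thus active in $y^{uv}$ and was deleted. Hence $F'(x)=0$.

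To obtain $W$, replace in $F'$ each $u\in Z$, including the constants, by a new auxiliary variable $u'$, and add $M|u-u'|$. Taking $u'=u$ gives $W\le F'$. Setting all auxiliary variables to 0 gives $W\le\omega M$. Any assignment with some $u'\ne u$ costs at least $M$, so $W\ge\min(F',M)$. ∎

*Proof of Theorem 3.* Let $\kappa=16\cdot12^{h-1}\omega^5$. In each $g_\nu$, replace the weights below $1/m$ by 0 and the weights above $2\kappa$ by $2\kappa$. The program remains feasible. It suffices to achieve $g_\nu\le\kappa$ for the new weights. Indeed, no term whose weight was lowered to $2\kappa$ is then active, so the original sums are at most $\kappa+1\le2\cdot12^h\omega^5$. For the analysis, fix a feasible assignment $x^*$.

Let $Z_\nu$ consist of the constants and the variables owned by proper ancestors of $\nu$. A *price* at $\nu$ is a sum $\pi$, with finite nonnegative weights, of terms attached in the subtree of $\nu$. Let $j=h+1-\mathrm{depth}(\nu)$. We construct recursively a network $\Phi_{\nu,\pi}$ on $Z_\nu$ with two properties:

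- (P1) $\Phi_{\nu,\pi}(x^*)\le12^j\pi(x^*)$.
- (P2) Every assignment $x$ of $Z_\nu$ with $\Phi_{\nu,\pi}(x)<\infty$ can be extended to the subtree of $\nu$ so that $\pi\le\Phi_{\nu,\pi}(x)$, and $g_\mu\le\kappa$ for every node $\mu$ of this subtree.

At the root we take $\pi=0$. Then (P1) shows that the value is finite, and (P2) gives the required assignment.

**Construction.** Put

$$b=12^{j-1},\qquad r=4\omega^3,\qquad\kappa_j=4b\omega^2r\le\kappa .$$

For $\lambda>0$, let $\pi_\lambda=\pi+\lambda g_\nu$. Add up the terms attached to $\nu$, weighted by $\pi_\lambda$, and the networks $\Phi_{\mu,\pi_\lambda}$ of the children $\mu$, where $\pi_\lambda$ is restricted to the subtree of $\mu$. Declare the variables owned by $\nu$ auxiliary. This gives a network $F_\lambda$ on $Z_\nu$. By induction, and because $g_\nu(x^*)\le1$, it has the following properties:

- (F1) $F_\lambda(x^*)\le b(\pi(x^*)+\lambda)$.
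- (F2) If $F_\lambda(x)<\infty$, then $x$ has an extension with $\pi+\lambda g_\nu\le F_\lambda(x)$, and with $g_\mu\le\kappa$ for all proper descendants $\mu$ of $\nu$.

For (F2), a minimum cut fixes the variables owned by $\nu$, and we then apply (P2) to each child. If $\nu$ has no children, both properties are immediate.

Let $W_\lambda$ be the network that Lemma 3 builds from $F_\lambda$ with $T=2b\lambda$ and $M=\kappa_j\lambda$. Let $\lambda_-$ be the largest power of $r$ such that $\kappa\lambda_-$ is below every positive weight of $\pi$. Let $\lambda_+$ be the smallest power of $r$ that is at least the total weight of $\pi$. If $\pi=0$, take $\lambda_-=\lambda_+=1$. Let $\Lambda$ be the set of powers of $r$ from $\lambda_-$ to $\lambda_+$. We define

$$\Phi_{\nu,\pi}=2\sum_{\lambda\in\Lambda}W_\lambda+W^\infty,$$

where $W^\infty$ is a copy of $W_{\lambda_+}$ with every positive weight made infinite.

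**Proof of (P1).** Let $p=\pi(x^*)$. If $\lambda\ge p$, then $F_\lambda(x^*)\le2b\lambda$ by (F1), so $W_\lambda(x^*)=0$ by (W2). This applies to $\lambda_+$, so $W^\infty(x^*)=0$.

If $\lambda<p$, then (W1) and (F1) give $W_\lambda(x^*)\le\min(2bp,\,br^2\lambda)$, since $\omega\kappa_j=br^2$. The two largest such values of $\lambda$ contribute at most $4bp$. The others are below $p/r^2$ and decrease geometrically, so they contribute at most $2bp$. Hence $\Phi_{\nu,\pi}(x^*)\le12bp$.

**Proof of (P2).** Suppose that $\Phi_{\nu,\pi}(x)<\infty$. Then $W_{\lambda_+}(x)=0$, and (W3) gives $F_{\lambda_+}(x)\le2b\omega^2\lambda_+\le\kappa_j\lambda_+$. Let $\lambda$ be the least element of $\Lambda$ with

$$F_\lambda(x)\le\kappa_j\lambda,$$

and extend $x$ by (F2). The extension has $g_\nu\le\kappa_j\le\kappa$ and $\pi\le F_\lambda(x)$. It remains to prove that $\pi\le\Phi_{\nu,\pi}(x)$. There are three cases.

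1. If $\lambda=\lambda_-$, the value of $\pi$ is below each of its positive weights, so it is 0.
2. If $F_\lambda(x)\ge4b\omega^2\lambda$, then (W3) gives $2W_\lambda(x)\ge F_\lambda(x)$.
3. Otherwise, $\lambda'=\lambda/r$ belongs to $\Lambda$, and $F_{\lambda'}(x)>\kappa_j\lambda'$ by the choice of $\lambda$. By (W3),
$$2W_{\lambda'}(x)\ge2(\kappa_j-2b\omega^2)\lambda'\ge\kappa_j\lambda'=4b\omega^2\lambda>F_\lambda(x).$$

**Running time.** The *spread* of a price is its total weight divided by its least positive weight, or 1 if the price is zero. The ratio $\lambda_+/\lambda_-$ is at most $\kappa r^2$ times the spread of $\pi$. For $\lambda\in\Lambda$, the positive weights of $\pi_\lambda$ are at least $\lambda_-/m$, and their sum is at most $\lambda_+(1+2\kappa m)$. The spread therefore grows by a factor $(m\kappa)^{O(1)}$ per level, and every set $\Lambda$ has at most $K=O(h\log(m\kappa))$ elements.

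Each node is treated for at most $K^h$ prices. Each network has size at most $(K+1)^h$ times a polynomial in the input size, and all numbers have polynomial length. Both the construction and the extension use polynomially many minimum cuts per network. This gives the stated time. ∎

### 6.2 Placing the clusters

**Lemma 4.** *Given an $(A,d)$-clustering, one can compute in polynomial time a mapping on $k$ processors with overload at most $21dA$.*

*Proof.* Define the *size* of a cluster as $a(C)+\delta(C,V\setminus C)/D$. Each size is at most $2A$, and their sum is at most $2k+2Ak\le4Ak$. We place the clusters in order. A processor is *full* if the sizes of its clusters sum to more than $8A$. A link is *busy* if it already carries more than $20dA$.

Each cluster goes to a processor that is not full and that has no busy link to a processor holding an earlier neighbor of the cluster. This rule keeps the total size on each processor at most $10A$.

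Such a processor always exists. Fewer than $k/2$ processors are full. The links of one processor carry at most $10AD\le10Ak$ in total, so fewer than $k/(2d)$ of them are busy. The earlier neighbors lie on at most $d$ processors, so busy links exclude fewer than $k/2$ choices.

A placement adds at most $dA$ to a link that was not busy, so no link exceeds $21dA$. Since $D\le B$, the bound on sizes gives work at most $10A$ and card load at most $10AB$. ∎

### 6.3 The mapping algorithms

**Theorem 4.** *MAP has a deterministic polynomial $(\tau^7 2^{O(\sqrt{\log n})},1)$-approximation on applications of treewidth $\tau$. The degree of the polynomial does not depend on $\tau$.*

*Proof.* Given $k$, build the nested cut program of Section 5.2 with

$$g_\nu=\frac{\widehat L_\nu}{2^{h+3}(hq)^2}.$$

Add the monotonicity terms to the sum at the root, each with weight $3\cdot12^h\omega^5$. By Lemmas 1(i) and 2(i), the program is feasible.

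Theorem 3 returns an assignment in which no monotonicity term is active and every $\widehat L_\nu$ is at most

$$A=2\cdot12^h\omega^5\cdot2^{h+3}(hq)^2 .$$

Both $\omega$ and $hq$ are at most $\tau2^{O(h)}$, so $A=\tau^72^{O(\sqrt{\log n})}$. Lemmas 2(ii) and 1(ii) turn the assignment into an $(A,h)$-clustering. Lemma 4 turns the clustering into a mapping on $k$ processors with overload at most $21hA$.

The program has polynomial size because $2^{O(h)}=n^{o(1)}$. The extra factor in the running time of Theorem 3 is $(\log n)^{O(\sqrt{\log n})}=n^{o(1)}$. We run the procedure for $k=1,\dots,n$ and return the first mapping of overload at most $21hA$. This happens at the latest for $k=\mathrm{OPT}$. ∎

Theorems 2(b) and 4 prove Theorem 1. By Theorem 2(c), under the Exponential Time Hypothesis the threshold is the same for treewidth at most $(\log n)^{c'}$.

For constant treewidth one can do much better, by combining Lemma 4 with standard dynamic programming on rounded values. See [14] for the use of such programs in balanced partitioning of trees.

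**Theorem 5.** *MAP has a $(63\tau,1)$-approximation on applications of treewidth $\tau$. It runs in time $n^{O(\tau^2)}$ times a polynomial in the input size.*

*Proof.* Compute a tree decomposition of width $\tau$ in time $n^{O(\tau)}$ [2]. Put it in the usual form, in which each bag introduces a vertex, forgets a vertex, or joins two equal bags [10, 15]. Charge each vertex and each edge to one bag that contains it.

Call a partition of $V$ *contiguous* if the bags that meet any one cluster form a subtree. The pieces of a valid mapping are connected, so they form a contiguous partition. For a contiguous partition, replacing each vertex by its cluster gives a tree decomposition of the quotient graph of width at most $\tau$. The clusters can then be ordered so that each has at most $\tau$ earlier neighbors.

Round the numbers $a_v$, $\delta_e$ and $\delta_e/D$ down, separately, to multiples of $1/n^2$. Consider the contiguous partitions whose rounded sums satisfy

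$$a(C)\le2,\qquad\delta(C,C')\le1,\qquad\delta(C,V\setminus C)/D\le1 .$$

We find one that minimizes the true total cut. A state of the dynamic program records the partition of the current bag, together with the $O(\tau^2)$ rounded sums charged so far to the clusters that meet it. An introduced vertex joins one of these clusters or starts a new one. At a join, the two partitions must agree and the sums are added. When a cluster leaves the bag, all its vertices and edges have been charged, so its sums are dropped. There are $n^{O(\tau^2)}$ states.

The pieces of a valid mapping are a candidate, so the total cut found is at most $kD/2$. Each true sum exceeds its rounded value by at most 1. The result is thus a $(3,\tau)$-clustering, and Lemma 4 gives overload at most $63\tau$. We try every $k$ as in Theorem 4. ∎

## 7 Conclusion

We have studied the approximability of constructive operator mapping on homogeneous platforms. The links between pairs of processors make the problem hard even when throughput and cost may both be far from optimal, and even for left-deep trees of identical operators with shared objects. For applications of treewidth at most $2^{\sqrt{\log n}}$ in which each object goes to one processor, the best polynomial-time guarantee is $2^{\Theta(\sqrt{\log n})}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$. For constant treewidth a constant guarantee is possible.

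The lower bounds hold for every generalization of our model, but the algorithms leave two questions open. First, Theorem 4 gives overload $n^{o(1)}$ only when the treewidth is $n^{o(1)}$. We do not know whether arbitrary graphs have the same threshold. Second, our algorithms do not cover objects that may be sent to several processors, nor catalogs with several processor types, both of which are allowed in [6].

## References

[1] K. Andreev and H. Räcke, "Balanced graph partitioning," *Theory of Computing Systems*, vol. 39, 2006.

[2] S. Arnborg, D. G. Corneil, and A. Proskurowski, "Complexity of finding embeddings in a $k$-tree," *SIAM J. Algebraic and Discrete Methods*, vol. 8, 1987.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[4] N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, and R. Schwartz, "Min-max graph partitioning and small set expansion," *SIAM J. Computing*, vol. 43, 2014. arXiv:1110.4319.

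[5] N. Bansal, K.-W. Lee, V. Nagarajan, and M. Zafer, "Minimum congestion mapping in a cloud," in *Proc. PODC*, 2011.

[6] A. Benoit, H. Casanova, V. Rehn-Sonigo, and Y. Robert, "Resource allocation strategies for in-network stream processing," INRIA Research Report 6578, 2008. arXiv:0807.1720.

[7] A. Benoit, H. Casanova, V. Rehn-Sonigo, and Y. Robert, "Resource allocation for multiple concurrent in-network stream-processing applications," *Parallel Computing*, vol. 37, 2011.

[8] M. Bellare, O. Goldreich, and M. Sudan, "Free bits, PCPs, and nonapproximability: towards tight results," *SIAM J. Computing*, vol. 27, 1998.

[9] H. L. Bodlaender, J. R. Gilbert, H. Hafsteinsson, and T. Kloks, "Approximating treewidth, pathwidth, frontsize, and shortest elimination tree," *J. Algorithms*, vol. 18, 1995.

[10] H. L. Bodlaender and T. Kloks, "Efficient and constructive algorithms for the pathwidth and treewidth of graphs," *J. Algorithms*, vol. 21, 1996.

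[11] J. Chuzhoy, D. H. K. Kim, and R. Nimavat, "New hardness results for routing on disjoint paths," in *Proc. STOC*, 2017. arXiv:1611.05429.

[12] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis, "The complexity of multiterminal cuts," *SIAM J. Computing*, vol. 23, 1994.

[13] R. Eidenbenz and T. Locher, "Task allocation for distributed stream processing," in *Proc. INFOCOM*, 2016. arXiv:1601.06060.

[14] A. E. Feldmann and L. Foschini, "Balanced partitions of trees and applications," *Algorithmica*, vol. 71, 2015.

[15] T. Kloks, *Treewidth: Computations and Approximations*, LNCS 842. Springer, 1994.

[16] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Computer and System Sciences*, vol. 62, 2001.

[17] R. Krauthgamer, J. Naor, and R. Schwartz, "Partitioning graphs into balanced components," in *Proc. SODA*, 2009.

[18] J. Langguth, S. Schlag, and C. Schulz, "Load-balanced bottleneck objectives in process mapping," arXiv:2001.09645, 2020.

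[19] P. Pietzuch, J. Ledlie, J. Shneidman, M. Roussopoulos, M. Welsh, and M. Seltzer, "Network-aware operator placement for stream-processing systems," in *Proc. ICDE*, 2006.

[20] A. Rosa, "On certain valuations of the vertices of a graph," in *Theory of Graphs (International Symposium, Rome, 1966)*, 1967.

[21] U. Srivastava, K. Munagala, and J. Widom, "Operator placement for in-network stream query processing," in *Proc. PODS*, 2005.
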